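# Partial Order Reduction for Asynchronous Agents: Nested Abilities, Invisible Coalitions, and Perfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamroga, Penczek, and Sidoruk proposed a partial order reduction for asynchronous systems whose agents can deadlock by miscoordination. It covers next-free ATL\* without nested strategic modalities, assumes memoryless imperfect information strategies, and treats every event of the coalition as visible. We replace the last requirement: the coalition (or, against proactive opponents, the set of all agents) must only be unable to block the set of events selected for exploration. The resulting models can be exponentially smaller, and the reduction remains correct for perfect recall and under strategic concurrency-fairness. If the selected sets are also singletons, it preserves all of next-free ATL\*, with arbitrary nesting and even with perfect information. For memoryless perfect information strategies we use a stronger cycle condition. Neither the non-blocking nor the singleton requirement can be weakened among conditions that inspect only the selected events and their owners' choices of them. In particular, the earlier theorem fails for proactive opponents, and ours supplies the missing hypothesis.

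## 1 Introduction

**Strategic ability and partial order reduction.** The logic ATL\* (Alur, Henzinger, and Kupferman 2002) describes the temporal goals that coalitions can enforce. In asynchronous systems, its verification suffers from the number of interleavings of local events. *Partial order reduction* (POR) addresses this by exploring only some of the enabled events at each state (Peled 1993; Clarke, Grumberg, and Peled 1999).

Jamroga et al. (2020) adapted POR to strategic ability. Jamroga, Penczek, and Sidoruk (2021), henceforth JPS, then revised the semantics to account for deadlocks caused by strategies. Their main theorem (Theorem A.11 of the extended version) states that the reduction survives the revision, for both reactive and proactive opponents. The scheme was later carried over to knowledge operators (Kurpiewski et al. 2022) and to agents with memory (Gurov et al. 2024).

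**Limits of the scheme.** The theorem of JPS has four restrictions.

1. All events of the coalition are visible. Thus the reduction deteriorates as the coalition grows, and removes nothing for the grand coalition.
2. Strategic modalities cannot be nested.
3. Strategic concurrency-fairness is not covered. JPS leave a reduction for it as future work.
4. Agents must have imperfect information. With perfect information the scheme is incorrect (Jamroga et al. 2020).

**Contribution.** Theorem 4.4 addresses all four. It starts from the usual conditions for linear time logic, in which visibility depends on propositions alone, and adds tests on the sets selected at states that are not fully expanded.

| Next-free formulas | Strategies | The selected sets must be |
|---|---|---|
| without nesting | imperfect information, with or without recall | non-blocking |
| without nesting | perfect information and recall | non-blocking and determined |
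| arbitrary | all four standard types | non-blocking singletons |

The theorem covers proactive, reactive, and fair executions, with two side conditions. Under fairness, the second row requires that any two selected events share an agent. For memoryless perfect information, the third row requires a stronger cycle condition.

The first row contains the reactive part of the JPS theorem. On a simple voting system, it reduces the number of states from exponential to quadratic (Proposition 4.6). Theorem 5.1 shows that the three tests are the weakest possible of their kind. It also shows that the proactive part of the JPS theorem is false as stated (Corollary 5.2).

**Related work.** Singleton sets were introduced for CTL\* by Gerth et al. (1999), and extended to knowledge by Lomuscio, Penczek, and Qu (2010). The queue in our proof develops the forming paths of Gerth et al. The use of normal forms comes from confluence reduction (Blom and van de Pol 2002), and the stronger cycle condition from static POR (Kurshan et al. 1998).

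Jamroga et al. (2020) avoid coalition visibility under their original notion of fairness, but that semantics discards deadlocked executions. Reductions for perfect information are known for two-player reachability games (Bønneland et al. 2021) and parity games (Neele, Willemse, and Wesselink 2020). For probabilistic systems, Giro, D'Argenio, and Ferrer Fioriti (2009) observed that less informed schedulers permit more reduction.

## 2 Models of Multi-agent Systems

We use the systems with explicit control defined by JPS.

**Definition 2.1 (AMAS).** An *asynchronous multi-agent system* has a finite set $\mathit{Agt}$ of agents. Each agent $i$ has:

- a finite set $L_i$ of local states, an initial state $\iota_i$, and a valuation of its own propositions on $L_i$;
- a finite set $\mathit{Evt}_i$ of events;
- for each $l\in L_i$, a nonempty family $R_i(l)$ of nonempty subsets of $\mathit{Evt}_i$, called *choices*;
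- a partial transition function $T_i$, where $T_i(l,\alpha)\in L_i$ is defined iff $\alpha\in\bigcup R_i(l)$.

The *owners* of $\alpha$ are $\mathit{Agent}(\alpha)=\{i:\alpha\in \mathit{Evt}_i\}$. For a set of events, $\mathit{Agent}(E)=\bigcup_{\alpha\in E}\mathit{Agent}(\alpha)$. An event *touches* $E$ if it has an owner in $\mathit{Agent}(E)$. Two events are *independent* if they have no common owner.

**Definition 2.2 (Model).** Let $g=(g^i)_{i\in \mathit{Agt}}$ be a tuple of local states. Event $\alpha$ is *enabled* at $g$, written $\alpha\in en(g)$, if $T_i(g^i,\alpha)$ is defined for all its owners. The successor $g\alpha$ results from moving exactly these agents. The *model* $M$ is the transition system on the set $St$ of tuples reachable from $\iota=(\iota_i)_i$. A global state satisfies the propositions of its components.

JPS assume that every state has an enabled event. Our positive results do not need this, and all our examples satisfy it.

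A *run* from $g$ is a finite or infinite sequence $w=w_1w_2\dots$ of successively enabled events. We write $w_{\le k}$ for its prefix of length $k$, $gw$ for its last state if it is finite, and $w|_i$ for its projection to $\mathit{Evt}_i$. For finite sequences, $u\sim v$ means that $v$ results from $u$ by swapping adjacent independent events. Such swaps preserve projections, the property of being a run, and the last state.

**Example 2.3 (Voting).** The system $\mathit{Vote}_n$ consists of voters $1,\dots,n$ and a tallier. Voter $i$ first executes a private event $prep_i$. She then chooses $\{yes_i\}$ or $\{no_i\}$, both shared with the tallier.

The tallier has states $(k,c)$ with $0\le c\le k\le n$, recording the number of votes and of positive votes. For $k<n$, its only choice is $\{yes_{k+1},no_{k+1}\}$. An agent that has finished offers only a loop $idle$, owned by everybody. Proposition $\mathsf{pass}$ holds at $(n,c)$ when $c>n/2$.

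## 3 Reasoning About Abilities

### 3.1 Syntax

All formulas in this paper are next-free:
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma,\qquad \gamma::=\varphi\mid\neg\gamma\mid\gamma\wedge\gamma\mid\gamma\,\mathrm U\,\gamma .$$
The operators $\mathrm F$ and $\mathrm G$ are defined as usual. A formula is *flat* if no strategic modality lies in the scope of another. JPS call this fragment sATL\*.

**Example 3.1 (Voting).** The formula
$$\langle\!\langle 1,\dots,n-1\rangle\!\rangle\mathrm F\big(\langle\!\langle n\rangle\!\rangle\mathrm F\,\mathsf{pass}\wedge\langle\!\langle n\rangle\!\rangle\mathrm G\neg\mathsf{pass}\big)$$
says that the first $n-1$ voters can make the last one pivotal. It is not flat.

### 3.2 Strategies and Outcomes

A *selection* of $A$ at $g$ is a tuple $x=(x_i)_{i\in A}$ with $x_i\in R_i(g^i)$. It enables the events
$$en(g,x)=\{\alpha\in en(g):\alpha\in x_i\text{ for all }i\in A\cap \mathit{Agent}(\alpha)\}.$$

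A *strategy* $\sigma$ of $A$ from $g$ maps each finite run $w$ from $g$ to a selection at $gw$. We consider the four types of Schobbens (2004):

- ir: the choice of $i$ is given by a function on $L_i$, applied to $(gw)^i$;
- iR: the choice of $i$ is a function of $w|_i$;
- Ir: the selection is given by a function on $St$, applied to $gw$;
- IR: there is no restriction.

Every ir-strategy is an iR-strategy. Memoryless strategies (ir and Ir) can be played from any state.

We say that $\sigma$ *allows* $\beta$ after $w$ if $\beta\in en(gw,\sigma(w))$. A run *complies* with $\sigma$ if each of its events is allowed. An infinite run *starves* $\beta$ if, from some point on, $\beta$ is always allowed and no owner of $\beta$ executes any event.

There are three execution semantics: proactive (Pro), opponent-reactive (React), and strategically concurrency-fair (SCF). Put
$$A^*=\mathit{Agt}\ \text{ under Pro},\qquad A^*=A\ \text{ under React and SCF}.$$

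**Definition 3.2 (Outcome).** The set $out_M(g,\sigma)$ consists of the following compliant runs from $g$:

- the infinite ones, except that under SCF they must starve no event;
- the finite ones $w$ for which $\sigma(w)$ extends to a selection $z$ of $A^*$ with $en(gw,z)=\emptyset$.

This set is nonempty, as one sees by always executing a least recently executed allowed event.

The *path* of a run is its sequence of states, with the last state repeated forever if the run is finite. Given a strategy type and an execution semantics, $M,g\models\langle\!\langle A\rangle\!\rangle\gamma$ iff some strategy of $A$ from $g$ has a nonempty outcome whose paths all satisfy $\gamma$. The other clauses are standard.

**Discussion.** JPS represent miscoordination by silent $\epsilon$-loops. Definition 3.2 gives their outcome paths with $\epsilon$ erased, where fairness refers to real events. The erasure changes paths only by stuttering, which next-free formulas do not detect.

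## 4 Reductions That Agents Cannot Block

### 4.1 Reduced Models

Fix a set $P$ of propositions. An event is *invisible* if none of its transitions in $M$ changes the truth of a proposition in $P$. Unlike in JPS, this notion does not refer to a coalition.

A nonempty set $E\subseteq en(g)$ is *persistent* at $g$ if no run from $g$ that avoids $E$ contains an event touching $E$.

**Definition 4.1 (Reduced model).** A *reduced model* $M'$ for $P$, with states $St'$, is generated from $\iota$ by exploring a set $E(g)\subseteq en(g)$ at each state $g$. The state is *full* if $E(g)=en(g)$, and *partial* otherwise. We require:

- **C1.** If $g$ is partial, then $E(g)$ is persistent at $g$.
- **C2.** If $g$ is partial, then all events in $E(g)$ are invisible.
- **C3.** Every cycle of $M'$ contains a full state.

Let $W$ be the union of the sets $E(g)$ over the partial states. We occasionally strengthen C3 to:

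- **C3⁺.** No cycle of $M$ consists only of events from $W$.

For C3⁺, it suffices that no agent has a local cycle of events from $W$.

As in JPS, $out_{M'}(g,\sigma)$ consists of the members of $out_M(g,\sigma)$ that are runs of $M'$, and formulas are evaluated in $M'$ with these outcomes. Thus, stopping and starvation are judged by the agents' repertoires, which are available at each state of $M'$.

### 4.2 Strategic Conditions

For $E\subseteq en(g)$ and a selection $x$ at $g$, write $E[x]=E\cap en(g,x)$.

**Definition 4.2.** The set $E$ satisfies, at $g$:

- **NB**$_A$ (*non-blocking*) if $E[x]\neq\emptyset$ for every selection $x$ of $A$;
- **DET**$_A$ (*determined*) if for every selection $x$ of $A$ there are $\alpha\in E[x]$ and a selection $y$ of $A$ with $E[y]=\{\alpha\}$;
- **ONE** if $|E|=1$.

Clearly, NB$_{A^*}$ implies NB$_A$. Moreover, NB$_A$ and ONE together imply DET$_A$.

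The *cell* of $E$ at $g$ consists of $E$, the owners of each of its events, and the families $\{X\cap E:X\in R_i(g^i)\}$ for $i\in \mathit{Agent}(E)$. The three conditions depend only on the cell and on $A\cap \mathit{Agent}(E)$.

**Example 4.3.** Suppose that all events available to agent $i$ at $g^i$ are private. They form a persistent set that satisfies NB$_A$ for every $A$. If $i\in A$ and its choices are singletons, the set also satisfies DET$_A$. The scheme of JPS cannot reduce with this set when $i\in A$.

In contrast, suppose that two agents share events $a$ and $b$, and each chooses between $\{a\}$ and $\{b\}$. Then $\{a,b\}$ satisfies NB$_A$ iff $A$ contains at most one of them.

### 4.3 Correctness

**Theorem 4.4.** *Fix an execution semantics and a strategy type $Y$. Let $M'$ be a reduced model for $P$, and let $\varphi$ be a next-free formula over $P$. Assume that, at every partial state $g$, the set $E(g)$ satisfies NB$_{A^*}$ for every coalition $A$ in $\varphi$. Assume also one of the following.*

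*(a) $\varphi$ is flat and $Y\in\{\mathrm{ir},\mathrm{iR}\}$.*

*(b) $\varphi$ is flat, $Y=\mathrm{IR}$, and each such $E(g)$ satisfies DET$_A$ for every coalition $A$ in $\varphi$. Under SCF, any two events of each such $E(g)$ also have a common owner.*

*(c) Each such $E(g)$ satisfies ONE. If $Y=\mathrm{Ir}$, then C3⁺ also holds.*

*Then, for every $g\in St'$, we have $M,g\models\varphi$ iff $M',g\models\varphi$.*

**Proof idea.** We accompany a run of $M$ by a run of $M'$, its *shadow*. The shadow executes selected events ahead of time, and a queue records those that the real run has not yet executed. By NB, the real run cannot stop while the queue is nonempty.

Agents with imperfect information do not notice the change of order, so they keep their strategy. Agents with perfect information instead use DET to make the real run agree with the shadow. Finally, the same construction shows that a non-blocking singleton step preserves the truth of every subformula, which permits induction on nesting. The complete proof is in Appendix A.

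The theorem extends to knowledge. Let $K_i\psi$ hold at $g$ iff $\psi$ holds at all states $h$ of the model under consideration with $h^i=g^i$.

**Corollary 4.5.** *Theorem 4.4 remains true with operators $K_i$ for agents whose local state is not changed by any event in $W$. In cases (a) and (b), $K_i$ may be applied to state formulas without strategic modalities. In case (c), it may be applied to any state formula.*

### 4.4 Size of the Reduced Models

The conditions of JPS for a set of agents $A$, with the usual requirement that $E(g)$ be nonempty, amount to C1–C3 plus the demand that no event in $W$ have an owner in $A$. That demand implies NB$_{\hat A}$ for all $\hat A\subseteq A$. Hence the reactive part of their theorem is a special case of Theorem 4.4(a). The gain can be exponential.

**Proposition 4.6.** *Let $P$ consist of propositions of the tallier in $\mathit{Vote}_n$.*

1. *If $A$ contains $m$ voters, every reduced model satisfying the JPS conditions for $A$ has at least $2^m$ states.*
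2. *There is one reduced model with $n+(n+1)(n+2)/2$ states that preserves all next-free formulas over $P$, for all coalitions, strategy types, and execution semantics.*

*Proof.* (1) By C3, a full state can be reached from any state of the reduced model using only events in $W$. These move no agent of $A$. At a full state, any voter in her initial state can execute $prep_i$. So, for each subset of the $m$ voters, we reach a state where exactly that subset of them has prepared.

(2) Select $\{prep_i\}$ for the least unprepared voter $i$, and expand fully if there is none. Conditions C1, C2, C3⁺, NB$_{\mathit{Agt}}$, and ONE hold. There are $n$ states before everybody has prepared, and afterwards one for each state of the tallier. Apply Theorem 4.4(c). ∎

**Discussion.** The standard depth-first search for C1–C3 can be kept, provided that it discards candidate sets that fail the relevant tests. Full expansion is always permitted. The tests take polynomial time when the number of owners of the candidate is bounded. For a singleton $\{\alpha\}$, NB$_A$ just says that $\alpha$ belongs to every current choice of each of its owners in $A$.

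## 5 The Conditions Cannot Be Weakened

We now show that every cell rejected by our tests causes a wrong answer in some system.

**Theorem 5.1.** *Let $K$ be a cell whose set of agents is $C$, and let $B\subseteq C$. There are an AMAS, a coalition $A$ with $A\cap C=B$, and a reduced model $M'$ satisfying C1, C2, and C3⁺, whose only partial state is $\iota$ and has cell $K$, with the following properties. Under each execution semantics:*

1. *if $K$ violates NB$_{A^*}$, a flat formula $\langle\!\langle A\rangle\!\rangle\gamma$ distinguishes $(M,\iota)$ from $(M',\iota)$ for all four strategy types;*
2. *if $K$ violates DET$_A$, a flat formula $\langle\!\langle A\rangle\!\rangle\gamma$ distinguishes them for Ir and IR;*
3. *if $K$ violates ONE, a formula using only the empty coalition distinguishes them.*

*Proof.* Let $E$ be the events of $K$, and let $\mathcal R_i$, for $i\in C$, be its families. Let $\mathcal U$ consist of the nonempty sets of pairwise independent events from $E$.

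Add an agent $d$ and put $A=B\cup\{d\}$. Add private events $c_e$ of $d$, for $e\in E$, called *guesses*. Add *reports* $r_U$, for $U\in\mathcal U$, and a self-loop event $idle$. Reports and $idle$ are owned by all agents.

- Agent $i\in C$ initially has the choices $X\cup\{idle\}\cup\{r_U:i\notin \mathit{Agent}(U)\}$, for $X\in\mathcal R_i$. An event $\alpha\in E$ takes it to a state named $\alpha$, whose only choice is $\{r_U:\alpha\in U\}$. Every report takes it to a final state, whose only choice is $\{idle\}$.
- Agent $d$ initially has the choices $\{c_e\}$, for $e\in E$. Event $c_e$ takes it to state $e$, whose only choice is the set of all reports. Then $r_U$ takes it to $(e,U)$, whose only choice is $\{idle\}$.

Let $P$ name the local states of $d$. Write $\mathsf{wait}$ for "$d$ is in some state $e$", and $\mathsf{end}[\Phi]$ for "$d$ is in a state $(e,U)$ satisfying $\Phi$".

Put $E(\iota)=E$ and expand all other states fully. A run from $\iota$ avoiding $E$ contains at most a guess, which gives C1. Conditions C2 and C3⁺ are immediate, and the cell at $\iota$ is $K$.

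Before the guess, every selection of all agents enables some guess. Between the guess and the report, if the set of executed events from $E$ is $U\ne\emptyset$, every selection enables $r_U$, and no other report is enabled. The only cycles are the final $idle$ loops, and these starve nothing. Consequently, every finite compliant run extends to an outcome run, and:

(∗) An outcome run containing $\alpha\in E$ contains a report $r_U$ with $\alpha\in U$. In $M'$, every outcome run from $\iota$ starts with an event of $E$.

*Item 1, when NB$_A$ fails.* Take $\langle\!\langle A\rangle\!\rangle\mathrm{FG}\,\mathsf{wait}$. It holds in $M$, since $B$ can block $E$, and then the system stops after the guess. It fails in $M'$ by (∗).

*Item 1, when NB$_A$ holds.* Then the semantics is Pro, and some selection $z$ of $C$ blocks $E$. Let $x$ be its restriction to $B$, and let $X=E[x]\neq\emptyset$. Take
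$$\langle\!\langle A\rangle\!\rangle\mathrm F\,\mathsf{end}[U\cap X\neq\emptyset].$$
By (∗), playing $x$ wins in $M'$.

In $M$, consider any strategy, let the guess occur first, and let $x'$ be the next selection of $B$. If some $\beta\in E[x']$ lies outside $X$, the continuation $\beta\,r_{\{\beta\}}$ violates the goal. Otherwise $E[x']\subseteq E[x]$. Then $x'$, completed by $z$ on $C\setminus B$, blocks $E$. So the run may stop after the guess, which again violates the goal.

*Item 2.* By the first case, we may assume NB$_A$. Choose a selection $x$ of $B$ such that no set $E[y]$ is a singleton contained in $X=E[x]$. Take
$$\langle\!\langle A\rangle\!\rangle\mathrm F\,\mathsf{end}[e\in U\cap X].$$
In $M'$, the agents of $B$ play $x$, and $d$ guesses an event of $X$ that has already occurred. Such an event can be read from the global state, so this is a winning Ir-strategy.

In $M$, let the guess $c_e$ occur first. If $e\notin X$, the goal is lost. If $e\in X$, the next selection $y$ has $E[y]\ne\emptyset$ and $E[y]\neq\{e\}$. Hence it allows some $\beta\in E\setminus\{e\}$, and $\beta\,r_{\{\beta\}}$ violates the goal.

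*Item 3.* Let $\alpha\ne\beta$ be in $E$, and abbreviate $\neg\langle\!\langle\emptyset\rangle\!\rangle\mathrm G\neg\psi$ by $\mathrm{EF}\psi$. The formula
$$\mathrm{EF}\big(\mathsf{wait}\wedge\mathrm{EF}\,\mathsf{end}[U=\{\alpha\}]\wedge\mathrm{EF}\,\mathsf{end}[U=\{\beta\}]\big)$$
holds in $M$, where the guess can occur first. In $M'$, an event of $E$ precedes the guess and excludes at least one of the two reports. ∎

**Corollary 5.2.** *The proactive part of the JPS theorem (item 2 of their Theorem A.11) is false.*

*Proof.* Take the cell $\{a,b\}$ of Example 4.3 and $B=\emptyset$, so that $A=\{d\}$. Events $a$ and $b$ are invisible and not owned by $d$. Hence $M'$ satisfies the JPS conditions for $A$. But the cell violates NB$_{\mathit{Agt}}$, and Theorem 5.1(1) applies. ∎

Concretely, $\epsilon$-loops occur in this system only where $d$ has guessed and neither $a$ nor $b$ has happened. The reduction removes those states. Keeping the $\epsilon$-loops of the remaining states therefore does not help.

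**Discussion.** Among tests that see only a cell and the coalition's share of its agents, those of Theorem 4.4(a) are the weakest correct ones. The same holds for case (b) under Pro and React, and for NB and ONE in case (c) once formulas may use the empty coalition. Tests that inspect more of the system may still accept more sets.

## 6 Conclusions

For flat next-free formulas and imperfect information, the events of the coalition need not be visible. It suffices that the agents who may cause a deadlock cannot block the selected set, and this also handles strategic fairness. Restricting the selected sets to singletons extends the reduction to nested modalities and to perfect information, with C3⁺ for Ir-strategies.

We do not claim that the two side conditions of Theorem 4.4 are optimal. The weakest tests for flat formulas with Ir-strategies, and with IR-strategies under SCF, remain to be found.

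## A Correctness of the Reduction: Details

Fix the data of Theorem 4.4 and one of its three cases.

### A.1 Ample Sets and Stuttering

Call $E$ *ample* at $h\in St$ if $E\subseteq W$, $E$ is persistent at $h$, and its cell satisfies all the conditions that the theorem imposes on the sets $E(g)$ in the chosen case. Here $h$ need not belong to $St'$.

**Lemma A.1.** *Let $E$ be ample at $h$, and let $\beta\in en(h)$. If $\beta$ touches $E$, then $\beta\in E$. Otherwise, $E$ is ample at $h\beta$.*

*Proof.* The first claim is persistence applied to the run $\beta$. In the second case, $\beta$ moves no agent of $\mathit{Agent}(E)$. So $E$ remains enabled and its cell is unchanged. A run from $h\beta$ avoiding $E$, prefixed by $\beta$, is a run from $h$ avoiding $E$. This gives persistence at $h\beta$. ∎

Let $\approx$ be the least equivalence on $St$ such that $h\approx h\alpha$ whenever $\alpha$ belongs to a set ample at $h$. By C2, equivalent states agree on $P$.

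Two paths are *stuttering equivalent* if they can be cut into equally many nonempty consecutive blocks so that, for each $j$, all states of the two $j$-th blocks lie in one $\approx$-class. If there are finitely many blocks, the last ones are infinite. We use the standard fact that such paths satisfy the same next-free LTL formulas over atoms whose truth is constant on each class (Clarke, Grumberg, and Peled 1999).

A *pruning* from $g$ is a partial function $D$ on finite runs from $g$ such that:

- $D(u)$ is ample at $gu$ whenever it is defined;
- no infinite run $w$ from $g$ has $w_{k+1}\in D(w_{\le k})$ for all large $k$.

A run *follows* $D$ if each of its prefixes $u$ in the domain of $D$ is continued by an event of $D(u)$.

### A.2 Shadow Runs

Fix a pruning $D$ and a run $w$ from $g$, and put $s_k=gw_{\le k}$. After reading $k$ events of $w$, we maintain a finite run $v_k$ from $g$ and a queue $(E_1,\alpha_1),\dots,(E_m,\alpha_m)$, oldest entry first. The invariants are:

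- **(I1)** $\alpha_j\in E_j$, and $E_j$ is ample at $s_k\alpha_1\cdots\alpha_{j-1}$. At this state, the agents of $\mathit{Agent}(E_j)$ have the same local states as at the state where the entry was created.
- **(I2)** $v_k\sim w_{\le k}\,\alpha_1\cdots\alpha_m$.
- **(I3)** $v_k$ follows $D$. In particular, $D(v_k)$ is undefined.

We track individual occurrences through the swaps in (I2). Thus every occurrence in $v_k$ is either *matched* with a position of $w_{\le k}$ or belongs to a queue entry.

To *refill* a run $u$, repeat the following while $D(u)$ is defined: pick $\alpha\in D(u)$, append the entry $(D(u),\alpha)$, created at $gu$, to the queue, and replace $u$ by $u\alpha$. This terminates because $D$ is a pruning. The rule for picking $\alpha$ will be specified later.

We obtain $v_0$ by refilling the empty run. The next event $\beta=w_{k+1}$ is processed in one of two ways.

**Fresh step.** If $\beta$ touches no queued set, obtain $v_{k+1}$ by refilling $v_k\beta$.

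Here $\beta$ is independent of all $\alpha_j$. So it is enabled at $gv_k$, and $v_k\beta\sim w_{\le k+1}\alpha_1\cdots\alpha_m$. Lemma A.1 preserves (I1) for the old entries. Refilling then yields all three invariants.

**Catch-up step.** Otherwise, let $E_j$ be the first queued set that $\beta$ touches. Then $\beta$ is independent of $\alpha_1,\dots,\alpha_{j-1}$, so it is enabled at $s_k\alpha_1\cdots\alpha_{j-1}$. By Lemma A.1,
$$\beta\in E_j.\tag{†}$$
Note that this argument applies to any $\beta\in en(s_k)$ whose first touched set is $E_j$.

If $\beta\neq\alpha_j$, the construction *fails*. If $\beta=\alpha_j$, delete the $j$-th entry and put $v_{k+1}=v_k$. Moving $\alpha_j$ in front of $\alpha_1\cdots\alpha_{j-1}$ gives (I2). Lemma A.1 gives (I1) for the older entries, and the states attached to the younger entries do not change.

If the construction never fails, the limit $v$ of the runs $v_k$ is a *shadow* of $w$.

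**Lemma A.2.** *Let $v$ be a shadow of $w$.*

1. *The run $v$ follows $D$, and is finite iff $w$ is. Their paths are stuttering equivalent.*
2. *Matched occurrences of an event are preceded, in $v$ and in $w$, by the same sequence of events of each of its owners.*
3. *If every entry is eventually deleted, then $v|_i=w|_i$ for all $i$.*
4. *Let $w$ be infinite, and let $(E,\alpha)$ be the oldest entry that is never deleted, if there is one. For all large $k$, this entry heads the queue, $E$ is ample at $s_k$, and $w_{k+1}$ does not touch $E$.*

*Proof.* (1) The first two claims follow from (I3) and $|v_k|\ge k$. Cut both paths just before the state reached by the event of each fresh step.

By (I1) and (I2), $s_k\approx gv_k$. Catch-up steps leave $v_k$ unchanged, and refilling stays within one $\approx$-class. So corresponding blocks lie in the same class. If $w$ is infinite, there are infinitely many fresh steps, since each catch-up step shortens the queue. If $w$ is finite, both last blocks are infinite.

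(2) Swaps preserve the order of occurrences that share an owner. Apply (I2).

(3) By (I2), $w_{\le k}|_i$ is a prefix of $v_k|_i$. By assumption, every occurrence in $v$ is eventually matched.

(4) The older entries are eventually deleted. From then on, $E$ is ample at $s_k$ by (I1), and a step touching $E$ would delete the entry. ∎

### A.3 Transferring Strategies

**Lemma A.3.** *Let $A$ be a coalition in $\varphi$, let $D$ be a pruning from $g\in St$, and let $\sigma$ be a $Y$-strategy of $A$ from $g$. There is a $Y$-strategy $\tau$ of $A$ such that every $w\in out_M(g,\tau)$ has a stuttering equivalent $v\in out_M(g,\sigma)$ that follows $D$.*

*Proof.* We treat the strategy types in turn. In each case we use the following observation.

(‡) If $w$ is a finite outcome run of a strategy of $A$ and has a shadow $v$, then the final queue is empty, and so $v\sim w$.

Indeed, some selection of $A^*$ enables nothing at $gw$. The first set in a nonempty queue would be ample at $gw$, contradicting NB$_{A^*}$.

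**Types ir and iR.** Put $\tau=\sigma$ and fix $w\in out_M(g,\sigma)$. We pick events by looking ahead in $w$.

Suppose that an entry for $E=D(u)$ is created after $k$ events of $w$ have been read. If there is an unreserved position $p>k$ with $w_p\in E$, the entry *reserves* the least such $p$ and picks $w_p$. Otherwise it picks any event of $E[\sigma(u)]$, which is nonempty by NB$_A$.

*The construction does not fail.* We show by induction on $p$ that step $p$ deletes the entry that reserved $p$, if there is one, and is fresh otherwise. By the induction hypothesis, just before step $p$ no queued entry has reserved a position below $p$, and any entry that reserved $p$ is still queued.

If $w_p$ touches no queued set, then $p$ is unreserved and the step is fresh. Otherwise, let $E_j$ be the first set that it touches. By (†), $w_p\in E_j$. No older entry reserved $p$, since that entry would still be queued and $w_p$ would touch its set. So $p$ was available when entry $j$ was created, and that entry reserved a position at most $p$. This position must be $p$. Hence $w_p=\alpha_j$, as required.

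*The shadow $v$ complies with $\sigma$.* Matched occurrences are allowed by Lemma A.2(2), because each agent's choice depends only on its own past events. An occurrence that is never matched belongs to an entry without a reservation, and was picked among the allowed events.

*The shadow is an outcome run.* If $w$ is finite, (‡) gives $gv=gw$ and $\sigma(v)=\sigma(w)$, so $v$ may stop as well. If $w$ is infinite, only fairness under SCF remains to be checked.

Suppose that some entry is never deleted, and take $E$ from Lemma A.2(4). From some point on, the agents of $\mathit{Agent}(E)$ execute no event of $w$, so their local states and choices are constant. By NB$_A$, one fixed event of $E$ is then always allowed. It is starved in $w$, a contradiction.

Thus $v|_i=w|_i$ for all $i$. An event is starved exactly when each of its owners has a finite projection, after which the event is locally available and, for owners in $A$, belongs to the owner's choice. This depends only on the projections. Hence $v$ starves nothing.

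**Type IR.** When an entry for $E=D(u)$ is created, use DET$_A$ to pick $\alpha\in E[\sigma(u)]$ and a selection $y$ with $E[y]=\{\alpha\}$. Fix both as functions of $u$, and store $y$ with the entry. Now $v_k$ and the queue depend only on $w_{\le k}$.

Define $\tau(w_{\le k})$ as follows. If $i\in A$ belongs to some $\mathit{Agent}(E_j)$, it plays its component of the stored selection $y_j$ for the least such $j$. Otherwise, it plays $\sigma(v_k)_i$. After a failure, $\tau$ is arbitrary.

These choices are available at $s_k$. In the first case, $i$ owns none of $\alpha_1,\dots,\alpha_{j-1}$, and (I1) applies. In the second, $s_k^i=(gv_k)^i$. The strategy has two properties.

- **(T1)** If $E_j$ is the first queued set touched by $\beta\in en(s_k)$, then $\tau$ allows $\beta$ after $w_{\le k}$ iff $\beta=\alpha_j$.
- **(T2)** The agents of $A$ outside all the sets $\mathit{Agent}(E_j)$ make the same choices in $\tau(w_{\le k})$ as in $\sigma(v_k)$.

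Property (T2) holds by definition. For (T1), note that $\beta\in E_j$ by (†). So all owners of $\beta$ lie in $\mathit{Agent}(E_j)$ and in no earlier such set. Those in $A$ therefore play $y_j$, and $E_j[y_j]=\{\alpha_j\}$.

Let $w\in out_M(g,\tau)$. By (T1), the construction does not fail. The shadow $v$ complies with $\sigma$: picked events are allowed by construction, and events of fresh steps by (T2). If $w$ is finite, (‡) and (T2) give $gv=gw$ and $\sigma(v)=\tau(w)$, so $v$ is an outcome run.

It remains to check fairness under SCF when $w$ is infinite. If some entry were never deleted, then Lemma A.2(4) and (T1) would show that $w$ starves the event of the oldest such entry. So $v|_i=w|_i$ for all $i$.

Suppose that $v$ starves $\beta$. For all large $k$, $\sigma$ allows $\beta$ after $v_k$, and the owners of $\beta$ have already executed in $w_{\le k}$ all their events of $v$. By (I2), they own no queued event $\alpha_j$. Hence $\beta\in en(s_k)$.

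If $\beta$ touched a queued set, it would belong to some $E_j$ by (†). It would then share an owner with $\alpha_j$, by the side condition in case (b) or by ONE in case (c). This is impossible. So (T2) applies to the owners of $\beta$ in $A$, and $\tau$ allows $\beta$ after $w_{\le k}$ for all large $k$. Thus $w$ starves $\beta$, a contradiction.

**Type Ir.** Here ample sets are singletons and C3⁺ holds. Call a transition $h\to h\alpha$ *forced* if $\{\alpha\}$ is ample at $h$.

By Lemma A.1, two distinct forced events at $h$ are independent, and each remains forced after the other. By C3⁺ and the finiteness of $St$, there is no infinite sequence of forced transitions. A terminating, locally confluent relation has unique normal forms (Newman's lemma). So all maximal forced sequences from $h$ end in the same state $\mathit{nf}(h)$.

Extend $D$ as follows: if $D(u)$ is undefined and some $\alpha$ is forced at $gu$, choose one and put $D(u)=\{\alpha\}$. By C3⁺, this is still a pruning. A run that follows the extension also follows the original pruning.

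Apply the shadow construction to the extension. By (I1) and (I2), forced transitions lead from $s_k$ to $gv_k$. By (I3), none leaves $gv_k$. Hence $gv_k=\mathit{nf}(s_k)$. Define a memoryless strategy by
$$\tau(h)_i=\sigma(\mathit{nf}(h))_i\quad\text{if }h^i=\mathit{nf}(h)^i,$$
with any fixed available choice otherwise.

An agent outside all queued sets has the same local state in $s_k$ and $gv_k$, which gives (T2). For (T1), (†) gives $\beta=\alpha_j$. Its owners have the same local states at $s_k$ as at $s_k\alpha_1\cdots\alpha_{j-1}$. So, by NB$_A$, it belongs to every current choice of each of its owners in $A$. Likewise, NB$_A$ ensures that $\sigma$ allows every picked event.

The verification for IR used only (T1), (T2), and the fact that picked events are allowed. It therefore applies here too. ∎

### A.4 Preservation of Formulas

Call a state formula *stable* if its truth in $M$ is constant on each $\approx$-class. Call it *preserved* if it has the same truth value in $M$ and $M'$ at every state of $St'$. Propositions in $P$ have both properties, and each property is closed under Boolean operations.

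**Lemma A.4.** *Let $\langle\!\langle A\rangle\!\rangle\gamma$ be a subformula of $\varphi$, and suppose that the maximal state subformulas of $\gamma$ are stable and preserved. Then $\langle\!\langle A\rangle\!\rangle\gamma$ is preserved. In case (c), it is also stable.*

*Proof.* By assumption, $\gamma$ has the same truth value on stuttering equivalent paths of $M$. On paths of $M'$, its truth value is the same in both models.

*Preservation.* Let $g\in St'$. Put $D(u)=E(gu)$ whenever $gu$ is a partial state of $M'$. By C3, this is a pruning, and every run that follows it is a run of $M'$.

Given a strategy $\sigma$, take $\tau$ from Lemma A.3. Every run in the nonempty set $out_M(g,\tau)$ has a stuttering equivalent run in $out_{M'}(g,\sigma)$. In particular, $out_{M'}(g,\sigma)$ is a nonempty subset of $out_M(g,\sigma)$. So if $\sigma$ enforces $\gamma$ in $M$, it does so in $M'$. Conversely, if $\sigma$ enforces $\gamma$ in $M'$, then $\tau$ does so in $M$.

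*Stability in case (c).* It suffices to compare $h$ and $h\alpha$, where $\{\alpha\}$ is ample at $h$. Say that strategies $\sigma$ from $h$ and $\sigma'$ from $h\alpha$ *correspond* if $\sigma(\alpha u)=\sigma'(u)$ for all finite runs $u$ from $h\alpha$.

Every $Y$-strategy from either state corresponds to a $Y$-strategy from the other. For ir and Ir, keep the same functions. For IR, add or remove the initial $\alpha$ in histories, and choose arbitrarily on the remaining histories. For iR, do the same in the local histories of the owners of $\alpha$.

By NB$_A$, every strategy allows $\alpha$ at $h$. Stopping and starvation are unaffected by a finite prefix. So, for corresponding strategies,
$$u\in out_M(h\alpha,\sigma')\iff\alpha u\in out_M(h,\sigma).$$
The paths of these two runs are stuttering equivalent, since $h\approx h\alpha$. Hence, if $\sigma$ enforces $\gamma$ from $h$, then $\sigma'$ enforces it from $h\alpha$.

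Conversely, let $\sigma'$ enforce $\gamma$ from $h\alpha$, and take a corresponding $\sigma$. All runs in $out_M(h,\sigma)$ that start with $\alpha$ satisfy $\gamma$. Apply Lemma A.3 to $\sigma$ and the pruning from $h$ that is defined only on the empty run, with value $\{\alpha\}$. Every outcome run of the resulting strategy $\tau$ is stuttering equivalent to one of those runs. So $\tau$ enforces $\gamma$ from $h$. ∎

**Proof of Theorem 4.4.** In cases (a) and (b), the state formulas under each modality are Boolean combinations of propositions. By Lemma A.4, every strategic subformula is preserved, and hence so is $\varphi$. In case (c), Lemma A.4 and structural induction show that every state subformula of $\varphi$ is both stable and preserved. ∎

**Proof of Corollary 4.5.** Every state $h$ of $M$ is $\approx$-equivalent to a state of $M'$. To see this, take a maximal run from $\iota$ through $h$ and the pruning induced by $M'$. Apply the ir-part of the proof of Lemma A.3 to the empty coalition under React. That argument needs only that ample sets are nonempty.

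Let $i$ be an agent as in the corollary. Equivalent states agree on the local state of $i$, so $K_i\psi$ is stable. Suppose that $\psi$ is stable and preserved. Then any state of $M$ that falsifies $\psi$ yields a state of $M'$ that falsifies $\psi$ and has the same local state of $i$. The converse holds because $St'\subseteq St$. Hence $K_i\psi$ is preserved. Adding this step to the proof of Theorem 4.4 gives the claim. ∎
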